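# Communication and memory limits of many-sample tests for the equality and the proportionality of large covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The many-sample tests of Mei, Wang and Yao detect that $q$ covariance matrices of dimension $p$ are unequal, or not proportional, once their average squared distance is of larger order than $q^{-1/2}$. These tests use a full $p\times p$ matrix from every population. We determine how far such summaries can be compressed. Each sample stays at its own site. On average per site, $b$ bits are sent to a centre and $B$ bits are exchanged in the two directions together. Shared randomness and any number of rounds are allowed. We assume an independent component model with bounded fourth moments, covariance matrices with bounded norms and average trace of order $p$, and sample sizes comparable with $p$. For $2\le q\le e^p$ and for $p$ and $b$ above a constant, the smallest detectable distance has order
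$$\frac{p}{\sqrt{q\,\min\{p^2,\;B,\;b\sqrt q\}}}$$
under both hypotheses. The rate $q^{-1/2}$ therefore requires as many bits, up to a constant, as there are entries in the raw data. Feedback from the centre reduces the necessary upload by a factor of order $\sqrt q$ and by no more. We also determine the rate for one-pass algorithms with limited memory, up to a factor $\sqrt{\log q}$.

## 1 Introduction

Whether several populations may share one covariance model is an early question in most multivariate analyses. For populations with $p\times p$ covariance matrices $\Sigma_1,\dots,\Sigma_q$, the two basic hypotheses are (a) equality, $\Sigma_1=\dots=\Sigma_q$, and (b) proportionality, under which all the $\Sigma_i$ are multiples of one unspecified matrix.

In high dimensions, such questions are commonly settled by estimating a Frobenius distance; see Cai and Ma [8] for one sample and Li and Chen [19] for two. Dette and Dörnemann [12] studied likelihood ratio tests with a growing number of groups. Mei, Wang and Yao [21] treated (a) and (b) when $q\to\infty$ and all sample sizes are comparable with $p$. Their tests are consistent exactly when $\sqrt q$ times the average squared distance between the matrices diverges. They later extended the method to the dimension of the span of the $\Sigma_i$ [22].

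The statistics in [21] are computed by averaging one $p\times p$ matrix per population. In their regime, this matrix is about as large as the sample itself. For the 1000 Genomes data, where $p=112515$, those authors work instead with repeatedly drawn sets of 100 genes. This suggests asking how much must be retained from each population. The question matters when populations are held by different institutions, or when they have to be read one at a time.

Related work on inference with few bits falls into three groups.

(a) *Many sites sampling one distribution.* Estimation under interactive protocols is studied in [4, 6], and non-interactive tests of a simple null hypothesis in [1, 24].

(b) *Two parties with different data.* Examples are the Gap-Hamming problem [9], the estimation of a correlation [16], and closeness testing for discrete distributions [3].

(c) *Streams with limited memory.* See [10, 13, 20, 26].

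In the many-sample problem, the sites have different distributions and the null hypothesis leaves about $p^2/2$ parameters unknown. We know of no earlier communication or memory bound for it.

Suppose that, on average per site, $b$ bits are uploaded to a centre and $B$ bits are exchanged in total. Under Assumptions 1–4 below, and for $p$ and $b$ above a constant, we prove that the minimax separation for both hypotheses has order
$$\rho_*=\frac{p}{\sqrt{q\,k_*}},\qquad k_*=\min\{p^2,\;B,\;b\sqrt q\}.\tag{1.1}$$
The term $p^2$ gives the rate of [21], and its necessity follows from a standard calculation. The term $B$ shows that no procedure keeps that rate with $o(p^2)$ bits per population. The term $b\sqrt q$ is special to many samples. With unlimited feedback and a fixed upload, the separation decreases like $q^{-3/4}$ until it meets the full-data rate.

The main difficulty is the lower bound for the last term. The bound in terms of $B$ is a many-site version of the two-party inequality of Hadar, Liu, Polyanskiy and Shayevitz [16]. Such an inequality charges a site for everything it receives, so it says nothing when feedback is unlimited. We use Föllmer's coupling to split the posterior of the common parameter into a Gaussian part and a drift, and we perturb only the Gaussian part. The exponent $3/4$ comes from taking a prior variance of order $q^{-1/2}$.

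Section 2 describes the setting and constructs a test attaining (1.1). Section 3 gives the lower bound and its consequences. All proofs are in the appendices.

## 2 Testing with limited communication

### 2.1 Basic settings and assumptions

Site $i$ holds $n_i$ independent copies of $x_i\in\mathbb R^p$, and the $q\ge2$ samples are independent. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $|\cdot|$ for the Euclidean norm. Fix constants $\nu_0\ge3$, $C_1\ge2$, $0<c_1\le1$ and $0<c_0\le C_0$.

**Assumption 1.** $x_i=\Sigma_i^{1/2}z_i$, where the entries of $z_i$ are i.i.d. with mean zero, variance one and fourth moment at most $\nu_0$. Their law may depend on $i$.

**Assumption 2.** $\max_i\|\Sigma_i\|\le C_1$ and $(pq)^{-1}\sum_i\operatorname{tr}\Sigma_i\ge c_1$.

**Assumption 3.** $c_0\le p/n_i\le C_0$ for all $i$.

**Assumption 4.** $q\le e^p$.

The first three are finite-sample versions of the conditions in [21], without the eighth moments. The fourth is used only for lower bounds. The letter $C$ denotes constants depending only on those just fixed.

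To treat both hypotheses at once, put $w_i=1$ for equality and $w_i=p^{-1}\operatorname{tr}\Sigma_i$ for proportionality. Define
$$\Delta_p=\binom q2^{-1}\sum_{i<j}\|w_j\Sigma_i-w_i\Sigma_j\|_F^2 .$$
In the two cases, this is the quantity $m_p$, respectively $M_p$, of [21]. We test $\Delta_p=0$ against $\Delta_p\ge\rho$.

A *procedure* is run by a centre that has no data. All parties have free access to common random variables, independent of the data. At each step the centre uses the history to choose one of three actions: send a bit to a site, request a bit from a site, or stop and decide. A site's reply may depend on its sample, on the common randomness and on its own earlier exchange with the centre. Procedures always stop. Bits sent by the centre are called *feedback*, and the complete history is the *transcript*.

For $1\le b\le B\le\infty$, a *$(b,B)$-procedure* is one in which the sites never send more than $qb$ bits altogether, and no more than $qB$ bits are ever exchanged. Local computation is unrestricted. When $B=\infty$, every message can be relayed to every site. The risk of a procedure is
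$$\mathcal R(\rho)=\sup_{\Delta_p=0}\mathbb P(\text{reject})+\sup_{\Delta_p\ge\rho}\mathbb P(\text{accept}),$$
where the suprema run over populations satisfying Assumptions 1 and 2.

### 2.2 Unbiased estimation of the distance

Let
$$\omega=\frac1q\sum_jw_j^2,\qquad \Lambda=\frac1q\sum_jw_j\Sigma_j,\qquad \Gamma_i=\omega\Sigma_i-w_i\Lambda .$$
Expanding the squares gives
$$\sum_i\|\Gamma_i\|_F^2=\omega\Big(\omega\sum_i\|\Sigma_i\|_F^2-q\|\Lambda\|_F^2\Big)=\frac{\omega(q-1)}2\,\Delta_p,\tag{2.1}$$
and $\omega\ge c_1^2$. We estimate $k$ random linear functionals of each $\Gamma_i$. The ingredients are sign sketches [2, 17] and randomized rounding with sampling [23].

Draw independent uniform vectors $u_l,v_l\in\{-1,1\}^p$, $l=1,\dots,k$, which we call the *probes*. Draw also independent Bernoulli variables $\chi_{il}$ with mean $q^{-1/2}$. For real $y$, let $[y]$ be $y$ rounded at random to a neighbouring integer so that its mean is $y$. Every bracket below uses fresh randomness for every pair of indices.

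Each site forms six disjoint blocks of $\lfloor n_i/6\rfloor$ observations. Let $S_i^{(h)}$ be the average of $xx^{\mathsf T}$ over block $h$, and put
$$a_{il}^{(h)}=p^{-1/2}u_l^{\mathsf T}S_i^{(h)}v_l .$$
Set $\hat w_i^{(h)}=1$ for equality and $\hat w_i^{(h)}=p^{-1}\operatorname{tr}S_i^{(h)}$ for proportionality. Define
$$\hat\omega_l=\frac1{\sqrt q}\sum_j\chi_{jl}\big[\hat w_j^{(1)}\hat w_j^{(2)}\big],\qquad \hat\lambda_l=\frac1{\sqrt q}\sum_j\chi_{jl}\big[\hat w_j^{(1)}a_{jl}^{(2)}\big],\tag{2.2}$$
$$g_{il}=[\hat\omega_l]\,\big[a_{il}^{(3)}\big]-[\hat\lambda_l]\,\big[\hat w_i^{(3)}\big].\tag{2.3}$$
Construct $g_{il}^*$ in the same way from blocks 4–6, with the same probes and with new Bernoulli variables and roundings. Given the probes, $g$ and $g^*$ are i.i.d. vectors in $\mathbb R^{qk}$.

**Proposition 2.1.** *Suppose that Assumptions 1–3 hold, $p\ge6C_0$ and $k\le p^2$. Given the probes, $g_{il}$ has mean $e_{il}=p^{-1/2}u_l^{\mathsf T}\Gamma_iv_l$. The conditional covariance matrix $\mathbf C$ of $g$ and its $k\times k$ diagonal blocks $\mathbf C_{ii}$ satisfy*
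$$\mathbb E\|\mathbf C\|_F^2\le Cqk,\qquad \mathbb E\|\mathbf C_{ii}\|_F^2\le Ck .$$

By (2.1), $\sum_{i,l}g_{il}g_{il}^*$ is unbiased for $k\omega(q-1)\Delta_p/(2p)$. The proposition is proved in Appendix B.1.

### 2.3 Test statistic

An integer $y$ is transmitted in signed unary code, using at most $|y|+2$ bits. The test has three steps.

1. The sites upload the integers in (2.2) for which $\chi_{jl}=1$, and likewise for the starred copy.
2. The centre sends each site its own roundings $[\hat\omega_l]$ and $[\hat\lambda_l]$, $l\le k$, for both copies.
3. Site $i$ uploads the single integer $y_i=\big[k^{-1/2}\sum_lg_{il}g_{il}^*\big]$.

The centre rejects if
$$T=q^{-1/2}\sum_iy_i>t_0 .$$
It also stops and rejects if the next bit would exceed either budget. The test is therefore a $(b,B)$-procedure.

In Step 1, each probe is reported by only about $\sqrt q$ sites. This is enough because the errors of the two pilot estimates enter $T$, under the null hypothesis, only through their product. Returning a pilot estimate to the data holders is known to help with quadratic functionals under local privacy [7].

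### 2.4 Power of the proposed test

**Theorem 2.2.** *Suppose that Assumptions 1–3 hold, and let $\alpha\in(0,1)$. There are constants $c_2,C_2,t_0,b_0,p_0$, depending only on $\alpha$ and the constants in the assumptions, with the following property. If $p\ge p_0$ and $b_0\le b\le B\le\infty$, then for either hypothesis the test with $k=\lfloor c_2k_*\rfloor$ satisfies*
$$\mathcal R(C_2\rho_*)\le\alpha .$$
*When $B=b$, the same bound is attained without feedback.*

The proof is in Appendix B.2.

## 3 Limits of improvement

### 3.1 An inequality for equicorrelated normal vectors

We first consider a simpler experiment, in which site $i$ holds one vector $Y_i\in\mathbb R^D$. Fix $0<s\le2^{-1/2}$ and put $r=\sqrt{1-s^2}$. For $|t|<1$, let $Q_t$ be the centred normal law with
$$\operatorname{Cov}(Y_i)=2I_D,\qquad \operatorname{Cov}(Y_i,Y_j)=(s+tr)^2I_D\quad(i\ne j).$$
The data of a single site carry no information about $t$.

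**Theorem 3.1.** *Let $P_t$ be the law, under $Q_t$, of the transcript of a deterministic $(b,B)$-procedure. For $0<\varepsilon\le s/2$, the Kullback–Leibler divergence satisfies*
$$\mathrm{KL}(P_0\,\|\,P_{-\varepsilon})\le\varepsilon^2q\,\min\big\{2D,\;17B,\;30(1+qs^4)\,b\big\}.$$

The last two bounds do not involve the dimension, and the third does not involve the feedback. The cross-covariances under $Q_0$ and $Q_{-\varepsilon}$ differ by an amount of order $\varepsilon s$. For a given difference, the third bound is smallest when $s$ has order $q^{-1/4}$. The proof is in Appendix C.1.

### 3.2 The lower bound

**Theorem 3.2.** *Suppose that $n_i\le p/c_0$ for all $i$ and that $2\le q\le e^p$. For $\alpha\in(0,1)$ there are $c_3>0$ and $p_0$, depending only on $\alpha$ and $c_0$, with the following property. If $p\ge p_0$ and $1\le b\le B\le\infty$, then for either hypothesis every $(b,B)$-procedure satisfies*
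$$\mathcal R(c_3\rho_*)\ge1-\alpha .$$
*This remains true if all populations are known to be normal, with covariance eigenvalues in $[1/2,2]$.*

The proof, in Appendix C.2, embeds the experiment of Section 3.1 in an off-diagonal block of the covariance matrices. Theorems 2.2 and 3.2 together establish (1.1). Theorem 3.2 also applies when $p$ is much larger than the $n_i$, as for the 1000 Genomes data, but we do not claim that it is sharp there.

### 3.3 Consequences

In the three examples, Assumptions 1–4 hold and $p$ and $b$ exceed the constants of the theorems.

**Example 3.1 (Keeping the full-data rate).** The rate $q^{-1/2}$ of [21] is attainable if and only if $B\gtrsim p^2$ and $b\gtrsim p^2/\sqrt q$. A sample has $n_ip\asymp p^2$ entries. Hence the total traffic cannot be of smaller order than one bit per entry of the raw data. $\square$

**Example 3.2 (No feedback).** If each site just sends one message, the minimax separation has order $p/\sqrt{q\min\{p^2,b\}}$. For instance, let every population be reduced to $O(m^2)$ bits with $m\le p$, which is the size of a fixed-precision covariance matrix of $m$ variables. Then a factor of order $p/m$ is lost, however the summary is chosen. $\square$

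**Example 3.3 (Unlimited feedback).** For $B=\infty$, the minimax separation has order
$$\frac1{\sqrt q}+\frac{p}{q^{3/4}\sqrt b}.$$
One round of feedback attains it. Further rounds can improve only the constant. $\square$

Next consider an algorithm that makes $R$ passes through the $q$ samples in a fixed order and retains at most $N$ bits between consecutive samples. Its work space is unrestricted while it reads a sample. Common randomness and its position in the sequence are available at no cost.

**Corollary 3.3.** *Suppose that Assumptions 1–4 hold, let $\alpha\in(0,1)$, and let $p$ exceed a constant. There are constants $c_4,C_4>0$, depending only on $\alpha$ and the constants in the assumptions, such that the following hold for either hypothesis.*

*(i) For $R,N\ge1$, every such algorithm has risk at least $1-\alpha$ at separation $c_4\,p/\sqrt{q\min\{p^2,RN\}}$.*

*(ii) If $N\ge C_4\log q$, some one-pass algorithm has risk at most $\alpha$ at separation $C_4\,p/\sqrt{q\min\{p^2,N/\log q\}}$.*

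Thus the running $p\times p$ average used in [21] cannot be replaced by $o(p^2)$ bits without a loss in rate. The proof is in Appendix C.3.

**Remark 3.1.** These costs arise because the common matrix is unknown. To test $\Sigma_1=\dots=\Sigma_q=\Sigma$ for a given $\Sigma$ with $\|\Sigma\|\le C_1$, site $i$ can send
$$\big[\operatorname{tr}\{(S_i^{(1)}-\Sigma)(S_i^{(2)}-\Sigma)\}\big].$$
This integer has mean $\|\Sigma_i-\Sigma\|_F^2$, and its variance is bounded by (A.1) and (A.2) below. With the stopping rule of Section 2.3, a constant number of bits per site then detects an average squared distance of a large multiple of $q^{-1/2}$.

## Appendix A: Auxiliary lemmas

### A.1 Two variance formulas

Under Assumption 1, $\operatorname{Var}(z_i^{\mathsf T}Mz_i)\le\nu_0\|M\|_F^2$ for every matrix $M$. Assumptions 2 and 3 then give, for $p\ge6C_0$,
$$\operator{}{}\operatorname{Var}\{\operatorname{tr}(MS_i^{(h)})\}\le C\|M\|_F^2/p.$$
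Hence the $p^2\times p^2$ covariance matrix $\mathbf V_i$ of $S_i^{(h)}$ satisfies
$$\|\mathbf V_i\|\le C/p,\qquad\|\mathbf V_i\|_F\le C.\tag{A.1}$$
If $X$ and $X^*$ are i.i.d. with mean $e$ and covariance $\mathbf C$, then
$$\operatorname{Var}\langle X,X^*\rangle=\|\mathbf C\|_F^2+2e^{\mathsf T}\mathbf Ce.\tag{A.2}$$

### A.2 Entropy relative to the normal law

Let $\gamma$ denote the standard normal law in any dimension. Write $H$ for Shannon entropy and $I$ for mutual information, with natural logarithms. Put
$$\mathcal K(X\mid V)=\mathbb E\,\mathrm{KL}\big(\operatorname{law}(X\mid V)\,\|\,\gamma\big),$$
and write $\mathcal K(X)$ when there is no conditioning. We use the following standard properties.

- **(K1)** $\mathcal K(X,X'\mid V)=\mathcal K(X\mid V)+\mathcal K(X'\mid V,X)$, and $\mathcal K$ is invariant under orthogonal maps of its first argument.
- **(K2)** $\mathcal K(X\mid V)\le\mathcal K(X\mid V,V')$.
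- **(K3)** If $X\sim\gamma$ is independent of $V$ and $V'$ is discrete, then $\mathcal K(X\mid V,V')=I(X;V'\mid V)\le H(V')$.
- **(K4)** $\mathbb E|\mathbb E(X\mid V)|^2\le2\mathcal K(X\mid V)$. Since $\mathcal K(X+h)=\mathcal K(X)+\langle h,\mathbb EX\rangle+|h|^2/2$, it follows that $\mathcal K(X+h(V)\mid V)\le2\mathcal K(X\mid V)+\mathbb E|h(V)|^2$.
- **(K5)** $\log\int F\,d\gamma\ge\mathbb E\log F(X)-\mathcal K(X)$ whenever $0<F\le1$.

The next lemma collects four published results.

**Lemma A.1.** *Suppose that $\mathcal K(X)<\infty$.*

*(i) (Talagrand [25]) There is a coupling of $X$ with $G\sim\gamma$ such that $\mathbb E|X-G|^2\le2\mathcal K(X)$.*

*(ii) (Gross [15]) If $X$ has a smooth positive density $f$ with respect to $\gamma$, then $\mathcal K(X)\le\frac12\mathbb E|\nabla\log f(X)|^2$.*

*(iii) (Gebelein [14]) If $G,G'\sim\gamma$ are jointly normal with cross-covariance $tI$, then square integrable functions of $G$ and of $G'$ have correlation at most $|t|$ in absolute value.*

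*(iv) (Föllmer; see Lehec [18]) One can realize $X=G+U$ with $G\sim\gamma$, $\mathbb E|U|^2\le2\mathcal K(X)$, and*
$$\mathcal K(G+xU)\le x^2\mathcal K(X)\quad\text{for every real }x.$$

To obtain (iv) in this form, apply Theorem 2 of [18] to Wiener measure weighted by the density of $X$ at time one. It gives a Brownian motion $\beta$ and an adapted process $u$ such that $\beta_1+\int_0^1u$ has the law of $X$ and $\frac12\mathbb E\int_0^1|u|^2=\mathcal K(X)$. By Proposition 1 of [18], $\mathcal K(\beta_1+\int_0^1u')\le\frac12\mathbb E\int_0^1|u'|^2$ for every adapted $u'$. Take $G=\beta_1$, $U=\int_0^1u$ and $u'=xu$.

### A.3 A correlation inequality

The following lemma is an entropy form of the correlation inequality of Chakrabarti and Regev [9]. The idea of combining the correlations $\varepsilon$ and $-\varepsilon$ is theirs.

**Lemma A.2.** *Let $\mathcal A\subset\mathbb R^D$ satisfy $\gamma(\mathcal A)>0$, and put $f_t(z)=\gamma\{y:tz+\sqrt{1-t^2}\,y\in\mathcal A\}$. For every random vector $Z$ and $0<\varepsilon<1$,*
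$$\sum_{t=\pm\varepsilon}\mathbb E\log\frac{\gamma(\mathcal A)}{f_t(Z)}\le\frac{4\varepsilon^2}{1-\varepsilon^2}\Big\{\log\frac1{\gamma(\mathcal A)}+\mathcal K(Z)\Big\}.$$

*Proof.* We may assume $\mathcal K(Z)<\infty$. Let $X$ have law $\gamma(\cdot\mid\mathcal A)$, so that $\mathcal K(X)=-\log\gamma(\mathcal A)$. Take $G,G'$ as in Lemma A.1(iii). Using the couplings of Lemma A.1(i), generate $X=G+U$ from $G$ and $Z=G'+U'$ from $G'$, with independent auxiliary randomness. By data processing,
$$I(X;Z)\le I(G;G')=-\tfrac D2\log(1-t^2).$$

The conditional law of $X$ given $Z=z$ is carried by $\mathcal A$. Its divergence from $\mathcal N(tz,(1-t^2)I)$ is therefore at least $-\log f_t(z)$. Averaging over $Z$ and writing out the normal densities gives
$$-\mathbb E\log f_t(Z)\le I(X;Z)+\mathcal K(X)+\frac D2\log(1-t^2)+\frac{\mathbb E\{t^2|X|^2+t^2|Z|^2-2t\langle X,Z\rangle\}}{2(1-t^2)} .$$
The first and third terms have a nonpositive sum.

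We have $\mathbb E\langle G,G'\rangle=tD$, $\mathbb E\langle U,G'\rangle=t\,\mathbb E\langle U,G\rangle$ and $\mathbb E\langle G,U'\rangle=t\,\mathbb E\langle G',U'\rangle$. With $\tau=\mathbb E|U|^2+\mathbb E|U'|^2$, the last numerator therefore equals
$$t^2\tau-2t\,\mathbb E\langle U,U'\rangle .$$
Apply Lemma A.1(iii) to the coordinates of $\mathbb E(U\mid G)$ and $\mathbb E(U'\mid G')$. This gives $|\mathbb E\langle U,U'\rangle-\langle\mathbb EX,\mathbb EZ\rangle|\le|t|\tau/2$, and so
$$\mathbb E\log\frac{\gamma(\mathcal A)}{f_t(Z)}\le\frac{t^2\tau-t\langle\mathbb EX,\mathbb EZ\rangle}{1-t^2}.$$
Add the cases $t=\pm\varepsilon$ and use $\tau\le2\mathcal K(X)+2\mathcal K(Z)$. $\square$

## Appendix B: Proofs in Section 2

### B.1 Proof of Proposition 2.1

In this proof, means and covariances of arrays are conditional on the probes. The factors in each product in (2.2) and (2.3) are conditionally independent, and rounding preserves means. Hence $\hat\omega_l$ has mean $\omega$, $\hat\lambda_l$ has mean $p^{-1/2}u_l^{\mathsf T}\Lambda v_l$, and $g_{il}$ has mean $e_{il}$.

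For a function $\zeta$ of the probes, write $\zeta\prec x$ if $(\mathbb E|\zeta|^m)^{1/m}\le C(m)\,x$ for every $m\ge1$. Such bounds can be added and multiplied. By Bonami's inequality [5], $\zeta\prec(\mathbb E\zeta^2)^{1/2}$ whenever $\zeta$ is a polynomial of bounded degree in the probes. Call an array $(X_{il})$ *regular* if its means are $\prec1$ and
$$\operatorname{Cov}(X_{il},X_{i'l'})\prec\big(\mathbf 1_{i=i'}+q^{-1/2}\big)\big(\mathbf 1_{l=l'}+p^{-1}\big).$$

The arrays $(a_{il}^{(h)})$ have independent rows and are regular. Indeed, the mean of $a_{il}^{(h)}$ has second moment $\|\Sigma_i\|_F^2/p\le C_1^2$, and its variance is at most $C$ by (A.1). For $l\ne l'$, the covariance within a row is
$$p^{-1}\operatorname{vec}(u_lv_l^{\mathsf T})^{\mathsf T}\,\mathbf V_i\,\operatorname{vec}(u_{l'}v_{l'}^{\mathsf T}),$$
whose second moment is $\|\mathbf V_i\|_F^2/p^2\le C/p^2$. The arrays $(\hat w_i^{(h)})$, which are constant in $l$, are also regular, because $\operatorname{Var}\hat w_i^{(h)}\le C/p^2$.

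Three operations preserve regularity.

- *Rounding* adds at most $1/4$ to each variance and changes no other covariance.
- *Entrywise multiplication of independent arrays* preserves it because, with bars denoting means,
$$\operatorname{Cov}(XY,X'Y')=\operatorname{Cov}(X,X')\operatorname{Cov}(Y,Y')+\operatorname{Cov}(X,X')\bar Y\bar Y'+\bar X\bar X'\operatorname{Cov}(Y,Y').$$
- *Pooling* replaces a regular array with independent rows by the array $q^{-1/2}\sum_j\chi_{jl}X_{jl}$, which is constant in $i$. Its means are $\prec1$, its variances are $\prec q^{-1/2}$, and its covariances for $l\ne l'$ are $\prec(qp)^{-1}$.

Both products in (2.3) are therefore regular. Since $k\le p^2$, summing the squared entries shows that their covariance matrices $\mathbf C'$ and $\mathbf C''$ satisfy the two bounds of the proposition. Finally, $0\preceq\mathbf C\preceq2\mathbf C'+2\mathbf C''$, and the Frobenius norm is monotone on non-negative definite matrices. The same applies to the diagonal blocks. $\square$

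### B.2 Proof of Theorem 2.2

Let $T$ denote the statistic that would be obtained without early stopping. Put
$$\lambda=\frac{|e|^2}{\sqrt{qk}},\qquad\psi=\frac{\|\mathbf C\|_F}{\sqrt{qk}}.$$
Proposition 2.1 gives $\mathbb E\psi^2\le C$. By (A.2),
$$\mathbb E(T\mid\text{probes})=\lambda,\qquad\operatorname{Var}(T\mid\text{probes})\le\tfrac14+\psi^2+2\psi\lambda.\tag{B.1}$$

*Size.* If $\Delta_p=0$, then $e=0$ by (2.1). Hence $\mathbb ET^2\le C$, and we choose $t_0$ so that $\mathbb P(T>t_0)\le\alpha/4$.

By regularity, every integer in Steps 1 and 2 has bounded expected length. Also $\mathbb Ey_i^2\le\frac14+\mathbb E\|\mathbf C_{ii}\|_F^2/k\le C$. The expected upload is thus at most
$$C(k\sqrt q+q)\le C(c_2+1/b)\,qb,$$
and the expected total traffic is at most $Cqk\le Cc_2qB$. For small $c_2\le1$ and large $b_0$, Markov's inequality bounds the probability of early stopping by $\alpha/4$.

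*Power.* Early stopping leads to rejection, so it suffices to bound $\mathbb P(T\le t_0)$. Take $b_0$ and $p_0$ so large that $k\ge c_2k_*/2$. If $\Delta_p\ge C_2\rho_*$, then (2.1) gives
$$\mathbb E\lambda\ge\frac{c_1^2\sqrt{qk}}{4p}\,\Delta_p\ge\frac{c_1^2}4\sqrt{\frac{c_2}2}\;C_2 .$$
The variables $\sum_ie_{il}^2$, $l\le k$, are i.i.d. By the inequalities of Minkowski and Bonami, their second moment is at most $C$ times their squared mean. Hence $\mathbb P(\lambda<\mathbb E\lambda/2)\le C/k$, which is at most $\alpha/8$ for large $b_0$ and $p_0$.

Choose $\psi_0$ so that $\mathbb P(\psi>\psi_0)\le\alpha/8$. Outside these two events, (B.1) and Chebyshev's inequality give, once $\lambda\ge2t_0$,
$$\mathbb P(T\le t_0\mid\text{probes})\le\frac{1+4\psi_0^2+8\psi_0\lambda}{\lambda^2}.$$
This is at most $\alpha/4$ when $C_2$ is large. The total risk is at most $\alpha$.

*No feedback.* If $B=b$, then $k\le c_2b$. Let the sites upload the integers $[a_{il}^{(3)}]$ and $[\hat w_i^{(3)}]$, and their starred versions, together with Step 1. The centre can then perform Steps 2 and 3 itself. The expected upload is at most $Cqk\le Cc_2qb$, and the argument above applies unchanged. $\square$

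## Appendix C: Proofs in Section 3

### C.1 Proof of Theorem 3.1

Let $\Theta,\xi_1,\dots,\xi_q,\eta_1,\dots,\eta_q$ be independent standard normal vectors in $\mathbb R^D$, and define
$$W_i=s\Theta+r\xi_i,\qquad Z_i=r\Theta-s\xi_i .$$
For each $i$, the pair $(W_i,Z_i)$ is standard normal. The vectors
$$W_i+tZ_i+\sqrt{1-t^2}\,\eta_i,\qquad i=1,\dots,q,$$
have law $Q_t$. This way of reducing a change in a nonzero correlation to a small correlation follows the idea in [16]. Note that $\varepsilon^2\le1/8$ and $r^2\ge1/2$.

**Step 1: the bound in terms of $D$.** Reveal $\Theta$ and $\xi=(\xi_i)$ along with the data. The formula for the divergence between normal laws gives
$$\mathrm{KL}(Q_0\|Q_{-\varepsilon})\le\frac{qD}2\Big\{\log(1-\varepsilon^2)+\frac{1+\varepsilon^2}{1-\varepsilon^2}-1\Big\}\le2qD\varepsilon^2 .$$
Data processing proves the first bound. For the other two, we may assume $b<\infty$.

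**Step 2: a variational inequality.** From now on, $\Pi$ is the transcript on the inputs $Y_i=W_i+\eta_i$, so that $\Pi\sim P_0$. Let $\Pi_i$ be the sequence of bits, with their directions, exchanged with site $i$. The transcript is determined by at most $qb$ successive replies. Hence it has at most $2^{qb}$ values, and
$$H(\Pi)\le qb\log2.$$

The inputs that produce a given transcript $\pi$ form a product $\mathcal A_1\times\dots\times\mathcal A_q$. Here $\mathcal A_i$ consists of the inputs consistent with the replies recorded in $\pi_i$, so it depends only on $\pi_i$. Define
$$F_i^t(y)=\gamma\{y':y+\sqrt{1-t^2}\,y'\in\mathcal A_i\}.$$
These functions are smooth and positive when $P_0(\pi)>0$, and
$$P_t(\pi)=\int\prod_iF_i^t(W_i+tZ_i)\,d\gamma(\Theta,\xi).\tag{C.1}$$
Inside expectations, $F_i^t$ refers to the random transcript $\Pi$.

Given $\Pi=\pi$, the vector $(\Theta,\xi,\eta)$ has density $\prod_i\mathbf 1_{\mathcal A_i}(W_i+\eta_i)/P_0(\pi)$ with respect to $\gamma$. Two facts follow.

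- The $\xi_i$ are conditionally independent given $(\Pi,\Theta)$.
- Given $(\Pi,\Theta,\xi)$, the $\eta_i$ are independent, and $\eta_i$ has law $\gamma(\cdot\mid\mathcal A_i-W_i)$. This law depends only on $(\Pi_i,W_i)$.

Put
$$J_0=\mathcal K(\Theta\mid\Pi),\qquad J_i=\mathcal K(\xi_i\mid\Pi,\Theta),\qquad J_i'=-\mathbb E\log F_i^0(W_i).$$
The chain rule gives
$$-\mathbb E\log P_0(\Pi)=H(\Pi)=J_0+\sum_{i=1}^q(J_i+J_i').\tag{C.2}$$

Let $\Theta'$ be any random vector on an extension of the probability space, and form $W_i',Z_i'$ from $(\Theta',\xi_i)$. Apply (K5) to (C.1), using the conditional law of $(\Theta',\xi)$ given $\Pi$. Together with (C.2), this yields
$$\mathrm{KL}(P_0\|P_t)\le\sum_{i=1}^q\mathbb E\log\frac{F_i^0(W_i)}{F_i^t(W_i'+tZ_i')}+\mathcal K(\Theta',\xi\mid\Pi)-J_0-\sum_{i=1}^qJ_i.\tag{C.3}$$
We shall bound $\mathcal S=\mathrm{KL}(P_0\|P_\varepsilon)+\mathrm{KL}(P_0\|P_{-\varepsilon})$.

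**Step 3: the bound in terms of $B$.** Take $\Theta'=\Theta$. Only the first sum in (C.3) remains. In its $i$th term, condition on $(\Pi_i,W_i)$ and apply Lemma A.2 with $\mathcal A=\mathcal A_i-W_i$. Since $4/(1-\varepsilon^2)\le5$,
$$\mathcal S\le5\varepsilon^2\sum_i\big\{J_i'+\mathcal K(Z_i\mid\Pi_i,W_i)\big\}.$$
The second fact in Step 2 gives $J_i'=\mathcal K(\eta_i\mid\Pi_i,W_i,Z_i)$. By (K1) and (K3), the expression in braces equals $\mathcal K(Z_i,\eta_i\mid\Pi_i,W_i)$ and is at most $H(\Pi_i)$.

The word $\Pi_i$ is written in an alphabet of four letters. Appending a fifth letter as a terminator gives a prefix code, so
$$\sum_iH(\Pi_i)\le(qB+q)\log5.$$
As $B\ge1$, we obtain $\mathcal S\le17\varepsilon^2qB$.

**Step 4: the transcript reveals little about $\Theta$.** This step is a distributed data processing bound of the kind used in [4, 6]. Given $\Pi$, the density of $\Theta$ with respect to $\gamma$ is proportional to $\prod_i\int F_i^0(s\theta+ry)\,d\gamma(y)$. By Gaussian integration by parts, its logarithmic gradient at $\Theta$ is
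$$\frac sr\sum_i\hat\xi_i,\qquad\text{where }\hat\xi_i=\mathbb E(\xi_i\mid\Pi,\Theta).$$
For $i\ne j$, conditional independence gives $\mathbb E\langle\hat\xi_i,\hat\xi_j\rangle=\mathbb E\langle\xi_i,\xi_j\rangle=0$. Lemma A.1(ii), (K4) and (C.2) now yield
$$J_0\le\frac{s^2}{2r^2}\sum_i\mathbb E|\hat\xi_i|^2\le\frac{s^2}{r^2}\sum_{i=1}^qJ_i\le2s^2H(\Pi).\tag{C.4}$$

**Step 5: the bound in terms of $b$.** Apply Lemma A.1(iv) to the law of $\Theta$ given each value of $\Pi$. This gives $\Theta=G+U$, where $G$ is standard normal given $\Pi$, and
$$\mathbb E|U|^2\le2J_0,\qquad\mathcal K(G+xU\mid\Pi)\le x^2J_0 .$$
We take $(G,U)$ to be conditionally independent of $(\xi,\eta)$ given $(\Pi,\Theta)$. For $t=\pm\varepsilon$, choose
$$\Theta'=\Theta-\kappa_tU,\qquad\kappa_t=\frac{t}{r(s+tr)} .$$
Then
$$W_i'+tZ_i'=W_i+t\tilde Z_i,\qquad\text{where }\tilde Z_i=Z_i-U/r$$
does not depend on $t$. By (K1) and (K2),
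$$\mathcal K(\Theta',\xi\mid\Pi)\le\mathcal K(\Theta'\mid\Pi)+\mathcal K(\xi\mid\Pi,G,U)\le(1-\kappa_t)^2J_0+\sum_{i=1}^qJ_i .$$
Since $\varepsilon\le s/2$,
$$\sum_{t=\pm\varepsilon}\{(1-\kappa_t)^2-1\}=\frac{4\varepsilon^2}{s^2-\varepsilon^2r^2}+\kappa_\varepsilon^2+\kappa_{-\varepsilon}^2\le\Big(\frac{16}3+2+8\Big)\frac{\varepsilon^2}{s^2}\le\frac{16\varepsilon^2}{s^2}.$$
Insert these relations in (C.3), and apply Lemma A.2 conditionally on $(\Pi,W_i)$. We obtain
$$\mathcal S\le5\varepsilon^2\sum_i\big\{J_i'+\mathcal K(\tilde Z_i\mid\Pi,W_i)\big\}+\frac{16\varepsilon^2}{s^2}J_0.\tag{C.5}$$

It remains to bound the entropy of $\tilde Z_i$. Put $\tilde\xi_i=\xi_i+(s/r)U$. Then
$$W_i=sG+r\tilde\xi_i,\qquad\tilde Z_i=rG-s\tilde\xi_i,$$
so $(W_i,\tilde Z_i)$ is an orthogonal image of $(G,\tilde\xi_i)$. Using $\mathcal K(G\mid\Pi)=0$ and then (K1), (K2) and (K4),
$$\mathcal K(\tilde Z_i\mid\Pi,W_i)\le\mathcal K(G,\tilde\xi_i\mid\Pi)=\mathcal K(\tilde\xi_i\mid\Pi,G)\le\mathcal K(\tilde\xi_i\mid\Pi,G,U)\le2J_i+4s^2J_0 .$$
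Substitute this in (C.5), and use (C.2) and (C.4):
$$\mathcal S\le10\varepsilon^2H(\Pi)+\varepsilon^2\Big(20qs^2+\frac{16}{s^2}\Big)J_0\le\varepsilon^2(42+40qs^4)\,H(\Pi).$$
Since $H(\Pi)\le qb\log2$ and $42\log2<30$, the third bound follows. $\square$

### C.2 Proof of Theorem 3.2

**Step 1: choice of parameters.** Let $d=\lfloor p/2\rfloor$ and $D=d^2$, and regard elements of $\mathbb R^D$ as $d\times d$ matrices. Put $\varepsilon_0=\alpha/10$.

- If $k_*$ equals $p^2$ or $B$, take $s=2^{-1/2}$ and $\varepsilon=\varepsilon_0(qk_*)^{-1/2}$.
- Otherwise take $s=2^{-1/2}q^{-1/4}$ and $\varepsilon=\varepsilon_0(qb)^{-1/2}$.

In both cases $\varepsilon\le s/2$, the bound in Theorem 3.1 is at most $38\varepsilon_0^2$, and
$$\delta:=s^2-(s-\varepsilon r)^2=\varepsilon r(2s-\varepsilon r)\ge\varepsilon s=\frac{\varepsilon_0}{\sqrt{2qk_*}}.\tag{C.6}$$

**Step 2: two priors.** Let $\Theta$, $\Xi_i$ and $E_i$ be independent standard normal $d\times d$ matrices. Under the null prior put $\vartheta_i=s\Theta$. Under the alternative prior put
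$$\vartheta_i=(s-\varepsilon r)\Theta+\sqrt\delta\,\Xi_i .$$
With $\sigma^2=2-s^2$, the matrices $Y_i=\vartheta_i+\sigma E_i$ have joint law $Q_0$ and $Q_{-\varepsilon}$, respectively.

For a constant $a_0>0$ chosen below, let $A_i=a_0d^{-1/2}\vartheta_i$, and let population $i$ be centred normal with
$$\Sigma_i=\begin{pmatrix}I_d&0\\A_i&I_d\end{pmatrix}\begin{pmatrix}I_d&A_i^{\mathsf T}\\0&I_d\end{pmatrix}=\begin{pmatrix}I_d&A_i^{\mathsf T}\\A_i&I_d+A_iA_i^{\mathsf T}\end{pmatrix}.$$
If $p$ is odd, append one independent standard normal coordinate.

A standard normal $d\times n$ matrix has norm above $\sqrt d+\sqrt n+x$ with probability at most $e^{-x^2/2}$ [11, Theorem II.13]. Let $X_i$ be independent standard normal $d\times n_i$ matrices. Take $x=2\sqrt p$, and recall that $q\le e^p$ and $n_i\le p/c_0$. For a small $a_0$ depending only on $c_0$, each of the events
$$\max_i\|A_i\|\le\tfrac14,\qquad\max_i\sqrt2\,a_0\|X_i\|\le\sqrt d\tag{C.7}$$
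has probability at least $1-e^{-p}$ under both priors. On the first event, all eigenvalues of every $\Sigma_i$ lie in $[1/2,2]$. Also $\operatorname{tr}\Sigma_i\ge p$, so Assumptions 1 and 2 hold.

**Step 3: separation.** Under the null prior, $\Delta_p=0$ for both hypotheses. Under the alternative prior, work on the first event in (C.7). For both hypotheses $w_j\ge1$, so
$$\|A_i-A_j\|_F\le\|w_jA_i-w_iA_j\|_F+|w_i-w_j|\,\|A_j\|_F .$$
Since $\|A_j\|_F^2\le d/16$, it follows that
$$\|A_i-A_j\|_F^2\le2\|w_jA_i-w_iA_j\|_F^2+d(w_i-w_j)^2\le\|w_j\Sigma_i-w_i\Sigma_j\|_F^2 .$$
The average of the left side over pairs is distributed as $2a_0^2\delta\,\chi^2_{(q-1)d^2}/\{d(q-1)\}$. By Chebyshev's inequality and (C.6),
$$\Delta_p\ge a_0^2\delta d\ge c_3\rho_*$$
with prior probability at least $1-e^{-p}-8/d^2$, where $c_3$ depends only on $\alpha$ and $c_0$.

**Step 4: simulating the samples.** A site holding $Y_i$ draws $X_i$ and a further standard normal $d\times n_i$ matrix $G_i$. It forms
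$$X_i'=a_0d^{-1/2}Y_iX_i+G_i\big(I_{n_i}-a_0^2\sigma^2d^{-1}X_i^{\mathsf T}X_i\big)^{1/2}.$$
The square root exists on the second event in (C.7). When it does not exist, set $X_i'=0$.

On that event, given all the $\vartheta_j$ and $X_j$, the matrices $X_i'-A_iX_i$ are independent with i.i.d. $\mathcal N(0,I_{n_i})$ rows. Stack $X_i$ over $X_i'$, and append a standard normal row if $p$ is odd. The joint law of the resulting $q$ data matrices is within total variation distance $e^{-p}$ of that of independent samples from the $\mathcal N(0,\Sigma_i)$.

Run any $(b,B)$-procedure on these data. After conditioning on its randomness and on all $(X_i,G_i)$, we have a deterministic $(b,B)$-procedure with inputs $Y_1,\dots,Y_q$. By Theorem 3.1 and Pinsker's inequality, its rejection probabilities under the two priors differ by at most $\sqrt{19}\,\varepsilon_0\le\alpha/2$. Averaging and accounting for the exceptional events gives
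$$\mathcal R(c_3\rho_*)\ge1-\frac\alpha2-4e^{-p}-\frac8{d^2}.$$
This is at least $1-\alpha$ for $p\ge p_0$. $\square$

### C.3 Proof of Corollary 3.3

(i) The centre can simulate the algorithm by sending the memory state to the current site and requesting the updated state. This is an $(RN,2RN)$-procedure, so Theorem 3.2 applies.

(ii) Omit the rounding of $\hat\omega_l$ and $\hat\lambda_l$ in (2.3), and omit the rounding of $y_i$. The proofs of Proposition 2.1 and of the error bounds for $T$ in Appendix B.2 are unchanged.

For each $l$, the sum $\sum_ig_{il}g_{il}^*$ is now determined by eight integer counters that can be updated in one pass. Four are the sums in (2.2) for the two copies. The other four are the sums over $i$ of the products of $[a_{il}^{(3)}]$ or $[\hat w_i^{(3)}]$ with $[a_{il}^{(6)}]$ or $[\hat w_i^{(6)}]$.

The absolute values of all increments have expected total at most $Cqk$. With probability at least $1-\alpha/4$, the vector of counters therefore stays in an $\ell_1$-ball of radius $4Cqk/\alpha$ in $\mathbb Z^{8k}$. The algorithm rejects if the vector leaves this ball. The ball contains at most $\{2e(1+Cq/\alpha)\}^{8k}$ points, so $O(k\log q)$ bits of memory suffice.

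Take $k$ to be a small constant multiple of $\min\{p^2,N/\log q\}$. For large $C_4$ and $p$, this $k$ exceeds the constant required in Appendix B.2, and the claim follows. $\square$
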